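# Approximate Distribution of Pure States in Quantum Switch Networks: A Random-Cut Memory Limit and Its Near-Achievability

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum switch delivers an entangled state to $n$ users whose links succeed one at a time, in an unknown order. Hu et al. showed that exact delivery of a pure state requires persistent memory at least the logarithm of the Schmidt rank between served and unserved users. When an error is tolerated, truncated ranks still give a lower bound. However, the errors made at different arrivals can accumulate, and for a prescribed order this bound can be far from the truth.

We determine how far it can be improved for random and worst-case orders, assuming one entangled pair per user and unrestricted noiseless local operations. Let $R(\varepsilon)$ be the least $q$ such that truncating the target to Schmidt rank $2^q$ across a uniformly random cut loses expected weight at most $\varepsilon$. Under a uniformly random order, infidelity $\varepsilon$ requires $R(\varepsilon)$ qubits of peak persistent memory. For every $n$-qubit pure state, an online protocol reaches average infidelity $\varepsilon+\delta$ with $R(\varepsilon)+O(n^{3/4}/\sqrt\delta)$ qubits. For worst-case orders, $2R(\varepsilon)+O(n^{3/4}/\sqrt\delta)$ qubits suffice. We also give a bound independent of $n$ and of the local dimensions: for each $\eta>0$, $O_\eta((R(\varepsilon)+1)/\delta)$ qubits give infidelity $(2+\eta)\varepsilon+\delta$ in every order. Both factors of $2$ are optimal.

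## 1 Introduction

A quantum switch converts entangled pairs, each shared with one remote user, into a multipartite state of the users. The links succeed at different times, so the switch has to carry quantum information from one success to the next. The Factory protocol [2] stores every pair until all are present, and Piecemaker [3] releases some of them early.

Recently, Hu et al. [1] identified the limit for exact distribution. Once a set $A$ of users has been served, any pure target requires at least $\log\operatorname{rank}\rho_A$ persistent qubits. For graph states, they give an online Clifford protocol that meets this bound. Two issues remain. For a general state, the rank can be dominated by Schmidt coefficients too small to affect the fidelity. Also, the largest savings in [1] occur for specially chosen orders, whereas identical independent links produce a random order.

Replacing the rank by a truncated rank gives a robust lower bound, but achieving it is difficult. Sequential generation produces matrix product states [4], and the standard estimate of their error sums the truncation errors over all $n$ stages [5]. This accumulation really occurs. Schuch et al. [6] constructed states that are almost product across every prefix of a fixed order, with bounded entropy there, and yet need $n^{\Omega(1)}$ memory qubits in that order. Moreover, when the order is unknown, exponentially many overlapping cuts are relevant. One cannot appeal to simultaneous smoothing of their marginals [7], since Collins has disproved that conjecture [8].

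Our approach is to measure entanglement across a uniformly random cut. The closest precedent is the product test of Harrow and Montanaro [9], analyzed optimally in [10]. It shows that a state with nearly pure marginals across a random cut is nearly a product state, which is the case of zero memory. We treat arbitrary amounts of memory.

Throughout, operations are noiseless and computationally unrestricted. Our results are the following.

- The argument of [1], applied at a random time, gives the lower bound $R(\varepsilon)$ for a random order, even if that order is announced in advance (Theorem 1).

- For qubit users and any fixed slack in fidelity, this bound cannot be improved by more than $O(n^{3/4})$ qubits. For worst-case orders, it can be improved by at most a factor of $2$, up to the same additive term (Theorem 2). Both protocols are online.

- Suppose a pure state has mean entropy $\bar S$ across a random cut. Then in every order it has squared overlap at least $1-2\bar S/q$ with a matrix product state of bond dimension $2^q$, which can be produced online with heralding (Theorem 3). This holds for any number of users and any local dimensions. By [6], bounded entropy on the prefix cuts alone does not suffice.

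- In the same generality, memory linear in $R(\varepsilon)+1$ suffices for every order, at any fixed infidelity above $2\varepsilon$ (Theorem 4). Section 6 shows that the factor $2$ is optimal in each of Theorems 2, 3 and 4.

*Notation:* Logarithms have base two, $V=\{1,\dots,n\}$, $\bar U=V\setminus U$, and $\oplus$ is symmetric difference. We write $U\sim p$ if $U$ contains each user independently with probability $p$, and $\mathbb E_U$ refers to $p=1/2$.

For a nonzero vector $\phi$, let $\rho_U$ be the reduced state of $\phi/\|\phi\|$. Put $K_U=-\log\rho_U$ on its support, written $K_U^\phi$ when necessary. The Schmidt decomposition gives $f(K_U)\phi=f(K_{\bar U})\phi$ for every function $f$. We set $\bar S(\phi)=\mathbb E_US(\rho_U)$. Finally, $\tau_q(\phi,U)$ is the squared distance from $\phi$ to the vectors of Schmidt rank at most $2^q$ across $U$. It equals the sum of the squared Schmidt coefficients after the largest $2^q$.

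We use two standard facts. The first is weak monotonicity [11]: for disjoint systems $X,Y,Z$,
$$S(X)+S(Y)\le S(XZ)+S(YZ).\tag{1}$$
The second is that if, across one cut, $x$ has Schmidt rank at most $D$ and all Schmidt coefficients of $y$ are at most $\theta$, then
$$|\langle x|y\rangle|\le\theta\sqrt D\,\|x\|.\tag{2}$$

## 2 Problem Formulation

### 2.1 Quantum Network Model

The target is a known pure state $\psi$ in which user $v$ holds a system of finite dimension $d_v$. Each user obtains exactly one maximally entangled pair of dimension $d_v$ with the switch, and these pairs arrive one at a time. Classical communication and classical storage are free. Since $\psi$ need not be a stabilizer state, we allow arbitrary noiseless local operations.

A protocol *uses $q$ qubits* if the switch holds at most $q$ qubits after processing each arrival. As in [1], workspace released during processing is not counted. A protocol is *online* if it has no information about future arrivals. Its *infidelity* is $1-\langle\psi|\omega|\psi\rangle$, where $\omega$ is the output averaged over all outcomes.

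**Definition 1.** Let $Q_{\rm rand}(\varepsilon)$ be the least memory that permits average infidelity at most $\varepsilon$ when the order is uniformly random and announced in advance. Let $Q_{\rm all}(\varepsilon)$ be the least memory of an online protocol with infidelity at most $\varepsilon$ for every order.

### 2.2 Truncation Protocols

Our protocols follow the usual pattern of sequential generation [4, 5]. The switch starts from a known unit vector. It stores the systems not yet sent, compressed to the support of their reduced state. When user $v$ arrives, it decompresses these systems and teleports system $v$. It may then measure $\{P,I-P\}$ on the remaining systems before compressing again. The outcome $I-P$ is a heralded failure, after which the memory is cleared.

A successful measurement leaves at most $\lceil\log\operatorname{rank}P\rceil$ persistent qubits. If $\chi$ is the final unnormalized vector of the successful branch, the success probability is $\|\chi\|^2$ and the fidelity is at least $|\langle\psi|\chi\rangle|^2$.

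Any orthogonal projectors satisfy
$$\|\phi-P_m\cdots P_1\phi\|^2\le\sum_j\|\phi-P_j\phi\|^2.\tag{3}$$
This follows by induction from $\|\phi-Pw\|^2=\|\phi-P\phi\|^2+\|P(\phi-w)\|^2$.

## 3 Minimum Memory at the Switch

We first apply the argument of [1, Theorem 1] to all stages at once.

**Lemma 1.** Fix an order and a protocol using $q$ qubits. Its output, even conditioned on a herald, is a mixture of pure states that have Schmidt rank at most $2^q$ across every prefix of the order.

**Proof:** Refine every operation into individual Kraus operators, and replace each discard by a rank-one measurement. On each branch the global state is pure. After a prefix $A$ has been served, its users are entangled only with the switch memory. Hence the Schmidt rank across $A$ is at most $2^q$. Every later link and every later Kraus operator lies on one side of this cut, so the rank cannot increase. ∎

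**Definition 2.** The *random-cut bound* of $\psi$ is
$$R(\varepsilon)=\min\{q\in\mathbb Z_{\ge0}:\ \mathbb E_U\tau_q(\psi,U)\le\varepsilon\}.$$

**Theorem 1.** Every pure target satisfies $R(\varepsilon)\le Q_{\rm rand}(\varepsilon)\le Q_{\rm all}(\varepsilon)$.

**Proof:** By Lemma 1, the infidelity in a given order is at least $\tau_q(\psi,A)$ for each prefix $A$. Draw the prefix length from $\mathrm{Bin}(n,1/2)$, independently of the random order. Then $A$ is a uniform subset of $V$, and averaging gives the first inequality. The second follows from the definitions. ∎

## 4 Achieving the Memory Bound for Qubit Users

**Theorem 2.** There is an absolute constant $C$ such that the following hold for every $n$-qubit pure state, $\varepsilon\in[0,1]$ and $\delta\in(0,1]$.

1. An online protocol using at most $R(\varepsilon)+Cn^{3/4}/\sqrt\delta$ qubits has average infidelity at most $\varepsilon+\delta$ under a uniformly random order.
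2. $Q_{\rm all}(\varepsilon+\delta)\le2R(\varepsilon)+Cn^{3/4}/\sqrt\delta$.

The plan is to pay the error $\varepsilon$ only once. We replace $\psi$ by a vector whose truncation errors are so small that (3) becomes affordable.

Put $r=R(\varepsilon)\le n/2$, and set
$$\Delta=\lceil C_0n^{3/4}/\sqrt\delta\rceil,\qquad\beta=2n/\Delta^2,$$
where $C_0$ is a large absolute constant. We may assume $\varepsilon+\delta<1$ and $\Delta<n$, since otherwise the theorem is trivial. In particular, $n>C_0^4$ is large. Constants in $O(\cdot)$ do not depend on $C_0$.

### 4.1 A Common Approximation for Random Cuts

Smooth truncations across different random cuts produce almost the same vector.

**Lemma 2.** Let $\phi$ be an $n$-qubit vector with $0<\|\phi\|\le1$, let $f$ be real and $(1/\Delta)$-Lipschitz, and let $U\sim p$. Then
$$\mathbb E\,\|f(K_U)\phi-\mathbb Ef(K_U)\phi\|^2\le\beta.$$

**Proof:** We may take $\|\phi\|=1$. Fix $v\notin U$, write $Uv=U\cup\{v\}$, and let $W$ be its complement. The operators $K_U$ and $K_W$ commute. Hence $Z=K_U-K_W$ is a random variable in the state $\phi$, and
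$$\|f(K_U)\phi-f(K_{Uv})\phi\|^2=\|(f(K_U)-f(K_W))\phi\|^2\le\langle Z^2\rangle/\Delta^2.$$

Summing $\rho_{Uv}$ over the four Pauli conjugations on $v$ gives $\rho_{Uv}\le2\rho_U\otimes I$. Therefore
$$\langle2^Z\rangle=\langle\phi|\rho_U^{-1}\otimes\rho_W|\phi\rangle=\operatorname{Tr}(\rho_{Uv}\rho_U^{-1}\rho_{Uv})\le2.$$
Exchanging $U$ and $W$ gives $\langle2^{-Z}\rangle\le2$. Since $(z\ln2)^2\le2^z+2^{-z}-2$, we get $\langle Z^2\rangle\le5$. The Efron–Stein inequality [12], applied to each coordinate of the vector, bounds the variance by $5p(1-p)n/\Delta^2\le\beta$. ∎

Let $f_1$ equal $1$ on $[0,r+\Delta]$, equal $0$ on $[r+2\Delta,\infty)$, and be linear in between. Define
$$x_U=f_1(K_U^\psi)\psi,\qquad\phi=\mathbb E_Ux_U,\qquad\mu=\langle\psi|\phi\rangle.$$
Among the largest $2^r$ eigenvalues of a state, those below $2^{-r-\Delta}$ sum to at most $2^{-\Delta}$. Together with $f_1^2\le f_1$, this gives
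$$\mu\ge1-\varepsilon-2^{-\Delta}>0,\qquad\|\phi\|^2\le\mathbb E\|x_U\|^2\le\mu\le1.\tag{4}$$
The vector $x_U$ has Schmidt rank at most $2^{r+2\Delta}$ across $U$. Lemma 2 therefore gives
$$\mathbb E_U\tau_{r+2\Delta}(\phi,U)\le\mathbb E_U\|\phi-x_U\|^2\le\beta.\tag{5}$$

### 4.2 Unbalanced and Arbitrary Cuts

A random order also passes through unbalanced cuts. We show that the same vector $\phi$ works there.

**Lemma 3.** For every $p\in[0,1]$, $\ \mathbb E_{U\sim p}\,\tau_{r+4\Delta}(\phi,U)=O(n^2/\Delta^3)$.

**Proof:** By complementation, assume $p\le1/2$. Let $f_2$ equal $0$ on $[0,r+3\Delta]$, equal $1$ on $[r+4\Delta,\infty)$, and be linear in between. Put
$$y_U=f_2(K_U^\phi)\phi,\qquad y=\mathbb E_{U\sim p}\,y_U,\qquad c=\|y\|.$$
The vector $\phi-y_U$ has rank at most $2^{r+4\Delta}$ across $U$. By Lemma 2, the expectation in the statement is at most $\mathbb E\|y_U\|^2\le c^2+\beta$. It remains to bound $c^2$, and we may assume $c^2\ge1/n$.

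Let $h(p)$ be the mean entropy of $y/c$ across $U\sim p$. Assign each user independently to disjoint sets $X,Y,Z$ with probabilities $p,p,\frac12-p$, and otherwise to none of them. Averaging (1) gives
$$h(p)\le h(1/2).\tag{6}$$

We first bound $h(1/2)$ from above. Couple $U\sim p$ and $U'\sim1/2$ so that $U\subseteq U'$. The contraction $f_2(K_U^\phi)$ acts inside $U'$, so $z=f_2(K_U^\phi)x_{U'}$ has rank at most $2^{r+2\Delta}$ across $U'$. Moreover,
$$\|y-z\|\le\|y-y_U\|+\|\phi-x_{U'}\|,$$
so $\mathbb E\|y-z\|^2\le4\beta$. A distribution on at most $2^n$ points, with mass $\theta$ outside its largest $2^q$ entries, has entropy at most $1+q+\theta n$. Hence
$$c^2h(1/2)\le c^2(r+2\Delta+1)+4\beta n.\tag{7}$$

Next we bound $h(p)$ from below. Across $U$, all Schmidt coefficients of $y_U$ are at most $\theta_0=2^{-(r+3\Delta)/2}$. By Mirsky's inequality [13], the ordered Schmidt coefficients of $y$ and $y_U$ are at Euclidean distance at most $\|y-y_U\|$. Thus the coefficients of $y$ exceeding $2\theta_0$ have squared sum at most $4\|y-y_U\|^2$.

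Every other coefficient gives a normalized eigenvalue at most $4\theta_0^2/c^2\le2^{-L}$, where $L=r+3\Delta-2-\log n$ lies in $(0,4n]$. Consequently,
$$c^2h(p)\ge(c^2-4\beta)L\ge c^2L-16\beta n.\tag{8}$$
Combining (6)–(8) gives $c^2(\Delta-3-\log n)\le20\beta n$. Hence $c^2=O(n^2/\Delta^3)$. ∎

For worst-case orders, we write an arbitrary cut as the symmetric difference of two random cuts, as in the self-correction of linear functions [14]. The next lemma is proved in Appendix A.

**Lemma 4.** Let $\|\phi\|\le1$, let $U,U'\subseteq V$, and let $q,L$ be positive integers. There is a projector $P$ on $U\oplus U'$ of rank at most $L2^L$ such that
$$\|\phi-P\phi\|\le\sqrt{\tau_q(\phi,U)}+\sqrt{\tau_q(\phi,U')}+\sqrt{(L+1)2^{q-L/2}}.$$

Fix any $A\subseteq V$. If $U$ is uniform, so is $U'=U\oplus A$. By (5), some such pair has $\tau_{r+2\Delta}(\phi,U)+\tau_{r+2\Delta}(\phi,U')\le2\beta$. Apply Lemma 4 with $q=r+2\Delta$ and $L=2r+5\Delta$. Since $n$ is large, $L\le2^\Delta$ and $(L+1)2^{-\Delta/2}\le\beta$. We obtain
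$$\tau_{2r+6\Delta}(\phi,A)=O(\beta)=O(n^2/\Delta^3)\qquad\text{for every }A\subseteq V.\tag{9}$$

### 4.3 The Checkpoint Protocol

**Proof of Theorem 2:** The switch runs a truncation protocol from $\phi/\|\phi\|$ with at most $m=\lceil n/\Delta\rceil$ checkpoints. At a checkpoint, it projects the unsent systems onto the leading $2^{q'}$ eigenvectors of their reduced state in $\phi$. Between checkpoints, each arrival at most doubles the Schmidt rank.

For part 1, take $q'=r+4\Delta$. The switch privately draws $n$ independent uniform numbers in $[0,1]$. If $N_j$ of them are at most $j/m$, checkpoint $j$ follows arrival $N_j$. The served set at that checkpoint has distribution $U\sim j/m$, so Lemma 3 applies. The switch gives up if some gap $N_j-N_{j-1}$ exceeds $2\Delta$. By the Chernoff bound, this has probability at most $me^{-\Delta/3}$. The protocol thus uses at most $r+6\Delta$ qubits.

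For part 2, take $q'=2r+6\Delta$ and place a checkpoint after every $\Delta$ arrivals. This uses at most $2r+7\Delta$ qubits, and (9) applies at each checkpoint.

In both cases, let $\chi$ be the result of applying all checkpoint projectors to $\phi$. By (3),
$$\mathbb E\|\phi-\chi\|^2=O(mn^2/\Delta^3)=O(n^3/\Delta^4)=O(\delta^2/C_0^4).$$
Unless the switch gives up, (4) shows that the fidelity is at least
$$\frac{|\langle\psi|\chi\rangle|^2}{\|\phi\|^2}\ge\frac{(\mu-\|\phi-\chi\|)_+^2}{\mu}\ge\mu-2\|\phi-\chi\|.$$
The infidelity is therefore at most $\varepsilon+2^{-\Delta}+me^{-\Delta/3}+O(\delta/C_0^2)$. This is at most $\varepsilon+\delta$ when $C_0$ is large. ∎

## 5 Dimension-Free Achievability via Entropy-Guided Truncation

Theorem 2 says little when $R(\varepsilon)$ is much smaller than $n^{3/4}$. We now remove all dependence on $n$ and allow arbitrary local dimensions.

### 5.1 An Entropy Potential

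For a positive operator $\sigma$, let $S(\sigma)=-\operatorname{Tr}\sigma\log(\sigma/\operatorname{Tr}\sigma)$, with $S(0)=0$. If $\sigma$ acts on a set $F$ of systems, define
$$\Phi_F(\sigma)=2\,\mathbb E_{U\subseteq F}\,S(\sigma_U),$$
where $U$ is a uniform subset of $F$. This choice is motivated by the fact that the maximum of a nonnegative symmetric submodular function is at most twice its mean [15].

**Lemma 5.** Let $\sigma\ne0$ be a positive operator on $F$, and let $q\ge1$ be an integer.

1. For every $v\in F$, $\ \Phi_{F\setminus v}(\operatorname{Tr}_v\sigma)\le\Phi_F(\sigma)$.
2. There is a projector $P$ of rank at most $2^q$, commuting with $\sigma$, such that
$$\Phi_F(P\sigma P)\le\Phi_F(\sigma)-q\operatorname{Tr}(I-P)\sigma.$$

**Proof:** Split $F\setminus v$ uniformly into $U$ and $W$. By (1), $S(\sigma_U)+S(\sigma_W)\le S(\sigma_{Uv})+S(\sigma_{Wv})$. Hence $\mathbb ES(\sigma_U)\le\mathbb ES(\sigma_{Uv})$. Part 1 follows, because $\Phi_F(\sigma)=\mathbb ES(\sigma_U)+\mathbb ES(\sigma_{Uv})$.

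For part 2, take a spectral decomposition $\sigma=\sum_jp_j|e_j\rangle\langle e_j|$ with all $p_j>0$, and put $\nu=\sigma/\operatorname{Tr}\sigma$. Give each eigenvector the cost
$$c_j=\mathbb E_{U\subseteq F}\,\langle e_j|-\log(\nu_U\otimes\nu_{F\setminus U})|e_j\rangle.\tag{10}$$
The costs are finite, since the support of $\nu$ lies in that of each $\nu_U\otimes\nu_{F\setminus U}$. They satisfy $\sum_jp_jc_j=\Phi_F(\sigma)$.

Jensen's inequality gives the Kraft-type bound
$$\sum_j2^{-c_j}\le\mathbb E_{U\subseteq F}\sum_j\langle e_j|\nu_U\otimes\nu_{F\setminus U}|e_j\rangle\le1.$$
Thus at most $2^q$ eigenvectors have $c_j\le q$. Let $P$ project onto them, and put $\sigma'=P\sigma P$. Nonnegativity of relative entropy gives $S(\sigma'_U)\le-\operatorname{Tr}\sigma'_U\log\nu_U$. Therefore
$$\Phi_F(\sigma')\le\sum_{c_j\le q}p_jc_j\le\Phi_F(\sigma)-q\sum_{c_j>q}p_j.\qquad∎$$

The usual truncation keeps the eigenvectors of largest weight. Ours keeps those of smallest cost, so that every unit of discarded weight lowers the potential by at least $q$.

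> **Algorithm 1: Entropy-Guided Truncation**
>
> *Input:* a unit vector $\phi$ and a memory size $q$. On each arrival $v$:
>
> 1. Teleport system $v$ to its user.
> 2. Compute the eigenvectors of the current reduced state of the unsent systems, and their costs (10).
> 3. Measure the projector onto the eigenvectors of cost at most $q$.
> 4. On success, compress to $q$ qubits. Otherwise, herald failure.

**Theorem 3.** Let $\phi$ be a pure state of any number of finite-dimensional systems, and let $q\ge1$. In every order, the successful branch $\chi$ of Algorithm 1 satisfies
$$\langle\phi|\chi\rangle=\|\chi\|^2\ge1-\frac{2\bar S(\phi)}q.$$
Hence both the success probability and the fidelity conditioned on success are at least $1-2\bar S(\phi)/q$. The unconditional infidelity is at most $4\bar S(\phi)/q$. The vector $\chi$ has Schmidt rank at most $2^q$ across every prefix of the order.

**Proof:** Let $F_t$ be the unsent set after arrival $t$, and let $P_t$ be the projector used then. Put $\chi_0=\phi$ and $\chi_t=P_t\chi_{t-1}$, so that $\chi=\chi_n$.

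The potential of the unnormalized reduced state on the unsent systems starts at $2\bar S(\phi)$ and is never negative. By Lemma 5, step $t$ lowers it by at least $q(\|\chi_{t-1}\|^2-\|\chi_t\|^2)$. Summing over $t$ gives $q(1-\|\chi\|^2)\le2\bar S(\phi)$.

Now let $\sigma$ be the unnormalized reduced state of $\chi_{t-1}$ on $F_t$. The product $M=P_n\cdots P_{t+1}$ acts on $F_t$, and $P_t$ commutes with $\sigma$. Hence
$$\langle\chi_{t-1}-\chi_t|\chi\rangle=\operatorname{Tr}[\sigma(I-P_t)MP_t]=0.$$
Summing over $t$ gives $\langle\phi|\chi\rangle=\|\chi\|^2$. The conditional fidelity is then $\|\chi\|^2$, and the unconditional fidelity is at least $\|\chi\|^4$. Finally, $M$ cannot increase the Schmidt rank across $F_t$, which is at most $2^q$ for $\chi_t$. ∎

### 5.2 From Truncated Rank to Entropy

The entropy $\bar S(\psi)$ can be far larger than $R(\varepsilon)$, because a component of small weight may be highly entangled. We remove such components by minimizing distance plus entropy.

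The gradient of the entropy across $U$ is proportional to
$$g_U=K_U\phi.$$
The next lemma, proved in Appendix B, shows that these gradients cannot cancel much when averaged over cuts.

**Lemma 6.** For every $\kappa>\sqrt2$ there is a constant $C_\kappa$, independent of the number and dimensions of the systems, such that every $\phi$ with $0<\|\phi\|\le1$ satisfies
$$\big(\mathbb E_U\|g_U\|^2\big)^{1/2}\le\kappa\,\|\mathbb E_Ug_U\|+C_\kappa.$$

**Lemma 7.** For every $\eta\in(0,1]$ there is a constant $C'_\eta$ with the following property. For every pure state $\psi$ and $\varepsilon\in[0,1]$, some unit vector $\hat\phi$ satisfies
$$1-|\langle\psi|\hat\phi\rangle|^2\le(2+\eta)\varepsilon,\qquad\bar S(\hat\phi)\le C'_\eta(R(\varepsilon)+1).$$

**Proof:** If $\varepsilon=0$, take $\hat\phi=\psi$. If $(2+\eta)\varepsilon\ge1$, take a product state. Otherwise, let $r=R(\varepsilon)$, and choose $\kappa>\sqrt2$ and $\gamma>0$ with $(\kappa+\sqrt\gamma)^2=2+\eta/2$. Define
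$$H(\phi)=\|\phi\|^2\bar S(\phi),\qquad H(0)=0,\qquad\lambda=\frac{\gamma\varepsilon}{r+2+C_\kappa}.$$
Let $\phi$ minimize $\|\psi-\phi\|^2+\lambda H(\phi)$ over all vectors. A minimizer exists because the objective is continuous and coercive. It is nonzero, since a small positive multiple of $\psi$ does better than $0$.

In terms of the Schmidt coefficients $s_j$ of $\phi$ across $U$,
$$\|\phi\|^2S(\rho_U)=-\sum_js_j^2\log s_j^2+\|\phi\|^2\log\|\phi\|^2.$$
The function $s\mapsto s^2\log s^2$ is even and continuously differentiable. Hence this expression is differentiable in $\phi$, with gradient $2g_U$ (apply [16] to the Hermitian dilation of the coefficient matrix). With $\bar g=\mathbb E_Ug_U$, the first-order condition reads
$$\psi=\phi+\lambda\bar g.$$
Since $\langle\phi|\bar g\rangle=H(\phi)\ge0$, we have $\|\phi\|\le1$. Writing $d=\|\psi-\phi\|=\lambda\|\bar g\|$, we also have
$$\langle\bar g|\psi\rangle=H(\phi)+d^2/\lambda.\tag{11}$$

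We now bound the left side one cut at a time. Split $g_U$ into $\min(K_U,r)\phi$ and $y=(K_U-r)_+\phi$. The first vector has norm at most $r$. The second has norm at most $\|g_U\|$, and its Schmidt coefficients are at most
$$2^{-r/2}\max_{u\ge0}u2^{-u/2}\le2\cdot2^{-r/2}.$$
Let $x$ be the truncation of $\psi$ to rank $2^r$ across $U$. Then $|\langle y|x\rangle|\le2$ by (2), and so
$$|\langle g_U|\psi\rangle|\le r+2+\|g_U\|\sqrt{\tau_r(\psi,U)}.$$

Average over $U$, and apply Cauchy–Schwarz and Lemma 6. After multiplication by $\lambda$, (11) gives
$$\lambda H(\phi)+d^2\le\kappa\sqrt\varepsilon\,d+\gamma\varepsilon.$$
It follows that
$$d\le(\kappa+\sqrt\gamma)\sqrt\varepsilon,\qquad H(\phi)\le\Big(1+\frac{\kappa^2}{4\gamma}\Big)(r+2+C_\kappa).$$
Moreover, $d^2\le(2+\eta/2)/(2+\eta)$. Thus $\|\phi\|\ge1-d$ is at least a positive constant depending only on $\eta$. Take $\hat\phi=\phi/\|\phi\|$. Then $1-|\langle\psi|\hat\phi\rangle|^2\le d^2$ and $\bar S(\hat\phi)=H(\phi)/\|\phi\|^2$, which proves both claims. ∎

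**Theorem 4.** For every $\eta>0$ there is a constant $C_\eta$ such that, for every pure state of any number of finite-dimensional systems, every $\varepsilon\in[0,1]$ and every $\delta\in(0,1]$,
$$Q_{\rm all}\big((2+\eta)\varepsilon+\delta\big)\le\frac{C_\eta(R(\varepsilon)+1)}\delta\le\frac{C_\eta(Q_{\rm rand}(\varepsilon)+1)}\delta.$$

**Proof:** Assume $\eta\le1$, and run Algorithm 1 on the vector $\hat\phi$ of Lemma 7. The square root of the infidelity obeys the triangle inequality. By Theorem 3, the infidelity with $\psi$ is therefore at most
$$\Big(\sqrt{(2+\eta)\varepsilon}+\sqrt{4\bar S(\hat\phi)/q}\Big)^2\le(2+4\eta)\varepsilon+\frac{8C'_\eta(R(\varepsilon)+1)}{\eta q}.$$
Choose $q$ to make the last term at most $\delta$, and replace $\eta$ by $\eta/4$. The second inequality in the statement is Theorem 1. ∎

## 6 Performance Evaluation

### 6.1 Graph States Under Random and Worst-Case Orders

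Let $r_U$ denote the cut-rank of $U$ in the target graph.

**Corollary 1.** For a graph state and any fixed $\varepsilon\in(0,1)$,
$$Q_{\rm rand}(\varepsilon)=\mathbb E_Ur_U+O_\varepsilon(n^{3/4}),\qquad Q_{\rm all}(\varepsilon)=\max_Ur_U+O_\varepsilon(1).$$

**Proof:** The spectrum across $U$ is flat of rank $2^{r_U}$ [1], so $\tau_q=1-\min(1,2^{q-r_U})$. Moving one user changes $r_U$ by at most one, so its variance is at most $n/4$. Chebyshev's inequality gives $R(\varepsilon)=\mathbb E_Ur_U+O_\varepsilon(\sqrt n)$. The first claim follows from Theorem 1 and from Theorem 2 with both error parameters equal to $\varepsilon/2$.

Every set is a prefix of some order, so Lemma 1 gives $Q_{\rm all}(\varepsilon)\ge\max_Ur_U+\log(1-\varepsilon)$. The protocol of [1] uses at most $\max_Ur_U$ qubits. ∎

A perfect matching has $\mathbb E_Ur_U=n/4$ and $\max_Ur_U=n/2$. Hence the factor $2$ in Theorem 2 is optimal.

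For the path $P_n$, a uniform cut separates each edge independently with probability $1/2$. A maximal run of $j$ separated edges contributes $\lceil j/2\rceil$ to the cut-rank, so $r_U$ counts the edges at odd positions of their runs. The probability $u_i$ that edge $i$ is at such a position satisfies $u_i=(1-u_{i-1})/2$. Thus $\mathbb E_Ur_U=n/3+O(1)$. One qubit suffices for the best order [1], but a random order needs $(1/3+o(1))n$ qubits even at fidelity $1/100$.

### 6.2 Optimality of the Error Factor

**Theorem 5.** Let $n$ be a power of two and $w\in(0,1]$. There is an $n$-qubit state with $R(w/2)\le1$ for which, in every order, every protocol using at most $\frac12\log n$ qubits has infidelity at least $w-O(n^{-1/12})$.

**Proof:** Let $B$ be the symmetric Sylvester–Hadamard matrix, which has entries $\pm1$ and norm $\sqrt n$. Let $|ij\rangle$ be the basis state with ones exactly at users $i$ and $j$. Define
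$$\Theta=\binom n2^{-1/2}\sum_{i<j}B_{ij}|ij\rangle,\qquad\psi=\sqrt{1-w}\,|0^n\rangle+\sqrt w\,\Theta.$$
Given a cut, delete the terms whose two users it separates. What remains has the form $\alpha\otimes|0\cdots0\rangle+|0\cdots0\rangle\otimes\alpha'$, so its rank is at most two. The expected deleted weight is $w/2$. Hence $R(w/2)\le1$.

Now fix an order, and let $\chi$ be a unit vector whose prefix ranks are at most $D=\sqrt n$. Divide the order into $m=\lceil n^{1/6}\rceil$ consecutive blocks of size at most $\lceil n/m\rceil$. The terms of $\Theta$ with both users in one block have squared norm at most $1/m$.

Group the other terms by the block of the earlier user. Across the end of that block, the coefficient matrix of a group is a submatrix of $\binom n2^{-1/2}B$. Its norm is at most $\sqrt{2/(n-1)}$. By (2),
$$|\langle\chi|\Theta\rangle|\le m^{-1/2}+m\sqrt{2D/(n-1)}=O(n^{-1/12}).$$
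Thus $|\langle\chi|\psi\rangle|^2\le1-w+O(n^{-1/12})$, and Lemma 1 completes the proof. ∎

Consequently, $2+\eta$ in Theorem 4 cannot be replaced by a constant below $2$. The additive terms in Theorem 2 also cannot be made $o(\log n)$.

### 6.3 Optimality of the Entropy Bound

Fix $w\in(0,1/2]$. Following the states used in [6], consider
$$\phi=\sqrt{1-w}\,|0^{2\ell}\rangle+\sqrt{\frac w{2^\ell-1}}\sum_{x\in\{0,1\}^\ell\setminus\{0\}}|x\rangle|x\rangle.$$
A cut that separates $c$ of the $\ell$ matched pairs has Schmidt rank at most $2^c+1$, and its largest eigenvalue is at least $1-w$. Its entropy is therefore at most $1+wc$. Hence $\bar S(\phi)\le1+w\ell/2$.

Suppose the first $\ell$ users arrive first, and let $q=\ell-\lceil\log\ell\rceil$. By Lemma 1, the infidelity, even conditioned on success, is at least
$$w(1-2^{q-\ell})\ge(1-o(1))\,\frac{2\bar S(\phi)}q\qquad(\ell\to\infty).$$
Thus the constant $2$ in Theorem 3 is optimal.

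## 7 Conclusion

For a noiseless switch with unrestricted operations, the truncated Schmidt rank across a random cut nearly determines the peak memory needed for any pure target. For qubit users and any fixed slack in fidelity, this bound is tight up to $o(n)$ under random arrivals. Worst-case arrivals cost at most a further factor of two. For arbitrary systems, memory linear in the bound suffices in every order once the infidelity exceeds twice the truncation error by a fixed amount.

The best additive term in Theorem 2 remains open, between $\log n$ and $n^{3/4}$. So does the best dependence on $\delta$ in Theorem 4. We make no claim that our protocols are computationally efficient.

## Appendix A: Proof of Lemma 4

Put $X=U\setminus U'$, $Y=U'\setminus U$ and $Z=U\cap U'$. We first prove a norm bound closely related to [17, Lemma 1]. If $A$ acts on $ZX$ and $B$ acts on $ZY$, then
$$\|AB\|^2\le\|\operatorname{Tr}_ZA^\dagger A\|\,\|\operatorname{Tr}_ZBB^\dagger\|.\tag{12}$$
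Expand the operators and two unit vectors $u,w$ in a basis of $Z$. The blocks $A_{ij}$ and $B_{jk}$ commute, so
$$\langle u|AB|w\rangle=\sum_{i,j,k}\langle B_{jk}^\dagger u_i|A_{ij}w_k\rangle.$$
Cauchy–Schwarz now gives (12), because $\sum_{ij}A_{ij}^\dagger A_{ij}=\operatorname{Tr}_ZA^\dagger A$ and $\sum_{jk}B_{jk}B_{jk}^\dagger=\operatorname{Tr}_ZBB^\dagger$.

Let $T$ and $T'$ be the optimal truncation projectors for $\phi$ on $U$ and $U'$, each of rank at most $2^q$. The $i$th largest eigenvalue of $\operatorname{Tr}_ZT$ is at most $2^q/i$, and the same holds for $\operatorname{Tr}_ZT'$. Define the following projectors.

- For $0\le a<L$, $X_a$ projects onto the eigenvectors of $\operatorname{Tr}_ZT$ with index in $[2^a,2^{a+1})$. The projector $X_L$ covers the remaining indices.
- For $0\le b\le L$, $Y_b$ projects onto the eigenvectors of $\operatorname{Tr}_ZT'$ with index at least $2^b$.

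Set $\Pi=\sum_{a=0}^LX_a\otimes Y_{L-a}$ and $P=I-\Pi$. Then $P$ has rank at most $L2^L$. By (12), $\|TX_aY_{L-a}T'\|\le2^{q-L/2}$ for each $a$. Hence
$$\|T\Pi T'\|\le\zeta:=(L+1)2^{q-L/2}.$$

Write $y=\Pi\phi$, $u=\Pi(I-T)\phi$ and $u'=\Pi(I-T')\phi$. Then
$$\Big\|y-\frac{u+u'}2\Big\|^2-\frac{\|u-u'\|^2}4=\operatorname{Re}\langle\phi|T\Pi T'|\phi\rangle\le\zeta.$$
Thus $\|y\|\le\|u\|+\|u'\|+\sqrt\zeta$. Since $\|u\|^2\le\tau_q(\phi,U)$ and $\|u'\|^2\le\tau_q(\phi,U')$, the lemma follows. ∎

## Appendix B: Proof of Lemma 6

We use the operator form of weak monotonicity due to Lin, Kim and Hsieh [17, Theorem 2]. For positive definite states $\rho_{AB}$ and $\sigma_{BC}$,
$$-\log\rho_{AB}-\log\sigma_{BC}\ge-\log\rho_A-\log\sigma_C.\tag{13}$$

By scaling, assume $\|\phi\|=1$. Fix a partition of $V$ into four parts, labelled $1,2,3,4$, some of which may be empty. Restrict each part to the support of its reduced state. Define
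$$s=g_1+g_2+g_3+g_4,\qquad t=g_{12}+g_{13}+g_{14},$$
$$G=\|g_{12}\|^2+\|g_{13}\|^2+\|g_{14}\|^2,\qquad N^2=G+\tfrac32\|s-t\|^2.$$
Both $\|t\|$ and $\|s\|$ are $O(N)$. Fix a small $\theta>0$. Below, $C_\theta$ denotes constants depending only on $\theta$, and $\{i,j,k,l\}=\{1,2,3,4\}$.

**Step 1: Regularized operators.** Put $L_i=\lceil K_i\rceil$. Let $\Pi_{ab}$ project onto $L_i=a$ and $L_j=b$, and define
$$\tilde\rho_{ij}=\tfrac12\sum_{a,b}\Pi_{ab}\rho_{ij}\Pi_{ab}+\tfrac12\rho_i\otimes\rho_j,\qquad\tilde K_{ij}=-\log\tilde\rho_{ij}.$$
This state is positive definite, has marginals $\rho_i$ and $\rho_j$, and commutes with $L_1,\dots,L_4$. We claim that
$$\|\tilde K_{ij}\phi-g_{ij}\|\le\theta\|s\|+C_\theta.\tag{14}$$

Let $W=(L_i+1)(L_i+2)(L_j+1)(L_j+2)$. The reciprocals of its values, summed over all pairs $(a,b)$, total at most one. Cauchy–Schwarz therefore gives the weighted pinching inequality $\rho_{ij}\le2W\tilde\rho_{ij}$.

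The operators $\tilde K_{ij}$, $K_{kl}$ and $W$ commute. With $Z=\tilde K_{ij}-K_{kl}$, the vector in (14) is $Z\phi$. In the state $\phi$,
$$\langle2^{-Z}\rangle\le\operatorname{Tr}\tilde\rho_{ij}=1,\qquad\langle2^{Z-\log(2W)}\rangle=\operatorname{Tr}\big[(2W\tilde\rho_{ij})^{-1}\rho_{ij}^2\big]\le1.$$
A random variable $Y$ with $\mathbb E2^Y\le1$ satisfies $\mathbb EY_+^2\le2$. Hence $\|Z\phi\|\le\|\log(2W)\phi\|+3$. The operators $K_1,\dots,K_4$ commute and are nonnegative, and $\log(2W)\le\theta(K_1+\dots+K_4)+C_\theta$. This proves (14).

**Step 2: A quadratic inequality.** Put $M=\tilde K_{ij}+\tilde K_{ik}$. By (13), $M\ge K_j+K_k$. Operator monotonicity of the logarithm gives $\tilde K_{ij}\le K_i+K_j+1$. Thus the two operators
$$M-L_j-L_k+2\qquad\text{and}\qquad2L_i+L_j+L_k+2-M$$
are positive. They also commute, so their images of $\phi$ have nonnegative inner product.

Write $m=g_{ij}+g_{ik}=t-g_{il}$. By (14), these images are within $O(\theta N)+C_\theta$ of $m-g_j-g_k$ and $2g_i+g_j+g_k-m$, respectively. Both of these vectors have norm $O(N)$. Therefore
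$$\operatorname{Re}\langle m-g_j-g_k\,|\,2g_i+g_j+g_k-m\rangle\ge-O(\theta)N^2-C_\theta.$$

The vector $m$ depends only on the cut $il|jk$. Averaging over the exchange $i\leftrightarrow l$ turns the second factor into $s-m$. Averaging further over the exchange of the two sides turns the first factor into $m-s/2$. We obtain
$$\operatorname{Re}\langle m-s/2\,|\,s-m\rangle\ge-O(\theta)N^2-C_\theta.$$

Over the three cuts, $\sum m=2t$ and $\sum\|m\|^2=\|t\|^2+G$. The three left sides therefore add up to
$$-\|t\|^2-G+3\operatorname{Re}\langle t|s\rangle-\tfrac32\|s\|^2=\tfrac12\|t\|^2-N^2.$$
Since $G\le N^2$, it follows that
$$(1-O(\theta))\,G\le\tfrac12\|t\|^2+C_\theta.\tag{15}$$

**Step 3: Averaging.** Assign each user independently and uniformly to one of the four parts. The sets $12$, $13$ and $14$ are then uniform and pairwise independent. With $a=\mathbb E_U\|g_U\|^2$ and $b=\|\mathbb E_Ug_U\|^2$, we have $\mathbb EG=3a$ and $\mathbb E\|t\|^2=3a+6b$.

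Taking expectations in (15) gives $(1-O(\theta))a\le2b+C_\theta$. For $\theta$ small enough in terms of $\kappa$, this yields $\sqrt a\le\kappa\sqrt b+C_\kappa$. ∎
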